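# Minimum-Rank Reward Identification in Max Entropy Reinforcement Learning Is Tractable Whenever It Is Well-Posed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the problem of explaining a max entropy policy by a time-varying reward built from as few unknown features as possible. Shehab, Tercan and Ozay posed this as a rank minimization problem and approached it with the nuclear norm. We determine when it has a unique solution and what it costs to solve exactly. We first prove a duality formula for the minimum rank. From it we obtain a deterministic polynomial-time algorithm that decides whether the minimizer is unique, up to an unavoidable equivalence, and computes it whenever it is. No assumption is made on the dynamics, the features or the weights. Then, for every model, we find the exact horizon needed to identify $K$ generic features. Finally, we show that the unrestricted problem is NP-complete. With $n$ states it can be solved in randomized time $2^{O(\sqrt n)}$, up to polynomial factors, and this exponent is optimal under the randomized exponential time hypothesis. We also give an error bound for recovery from demonstrations, and an identifiable example on which the nuclear norm fails.

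## I. INTRODUCTION

Inverse Reinforcement Learning (IRL) seeks the reward behind an agent's behavior, usually in order to predict what the agent would do in another environment. Its basic obstacle is that behavior does not determine the reward. Potential shaping leaves the optimal policy unchanged [2], and under the max entropy model this is exactly the ambiguity that remains [3]. Rewards that differ by shaping can lead to different behavior once the dynamics change [5].

Existing identifiability results remove the ambiguity with side information. One can observe experts under several dynamics or discount factors [3], [4], or assume that the features of the reward are known [4], [5], [6]. Recent work on multi-task IRL exploits low-rank policy logits, but fixes the shaping by a known normalization [7].

In this work, we study a proposal of Shehab, Tercan and Ozay [1] that needs no such information. They assume that a time-varying reward combines a few *unknown* features, and they minimize the rank of the reward matrix over all rewards that induce the policy. They solve a nuclear norm relaxation and report good recovery and transfer. This leaves open whether the rank prior identifies the reward, and whether the rank problem itself can be solved.

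The closest theory comes from blind system identification, which has subspace methods based on polynomial null spaces [9] and identifiability conditions for multichannel filters [10]. In particular, Gleizer [8] considers an analogous rank problem for the unknown inputs of a linear system. He finds the minimal input dimension and the compatible input matrices under observability, left invertibility, and persistent excitation over windows at least as long as the state dimension. We seek answers for every instance and every horizon.

Our contributions are (1) a duality formula for the minimum rank, (2) a polynomial-time algorithm that recognizes and solves *all* identifiable instances, (3) the exact horizon for generic identifiability, (4) matching upper and conditional lower bounds on the worst-case complexity, and (5) a finite-sample guarantee. The dual objects are versions of the parity relations of fault detection [11], and we handle them with the classical theory of minimal bases and matrix pencils [12], [13].

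## II. PRELIMINARIES

### A. Notation

We write $\mathbb R^k[z]$ for polynomials with coefficients in $\mathbb R^k$, $e_i$ for standard basis vectors, and $x_+=\max(x,0)$. The orthogonal projector onto a subspace $Y$ is $\Pi_Y$. For a sequence $r=(r_t)_{t=0}^{T-1}$ of vectors, $r\perp Y$ means that every $r_t$ is orthogonal to $Y$. Projectors act on each $r_t$, and $\|r\|^2=\sum_t\|r_t\|^2$. Sequences are extended by zero for $t\ge T$. Norms of linear maps are spectral norms. A property is *generic* if it holds outside a proper algebraic subset.

### B. Markov Decision Processes

A Markov Decision Process (MDP) model has $n$ states, $m\ge2$ actions, a transition kernel $\mathcal T$, a discount factor $\gamma\in[0,1]$ and a horizon $T$. Define $E,F\in\mathbb R^{mn\times n}$ by
$$(Ev)(s,a)=v(s),\qquad (Fv)(s,a)=\gamma\sum_{s'}\mathcal T(s'|s,a)v(s').$$
The matrix $E$ is injective, and we put $p=\dim\ker E^\top=(m-1)n$.

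A reward is a sequence $r=(r_t)_{t=0}^{T-1}$ in $\mathbb R^{mn}$. It *induces* the policy $\pi_t(a|s)=\exp(Q_t(s,a)-V_t(s))$, where
$$V_T=0,\qquad Q_t=r_t+FV_{t+1},\qquad V_t(s)=\log\sum_a e^{Q_t(s,a)}.$$

### C. Inverse Reinforcement Learning

A *shaping term* is a sequence $(E\nu_t-F\nu_{t+1})_{t=0}^{T-1}$ with $\nu_t\in\mathbb R^n$ and $\nu_T=0$.

**Lemma 1 ([3]; see [1, Lemma 1]).** *A reward induces a positive policy $\pi^{\mathrm E}$ if and only if it differs from $(\log\pi^{\mathrm E}_t)_t$ by a shaping term.*

We specify the expert policy by any one reward $\xi$ that induces it. The *feasible* rewards are then
$$r_t=\xi_t+E\nu_t-F\nu_{t+1},\qquad \nu_T=0.\tag{1}$$
In complexity statements $F$ and $\xi$ are rational, and "poly" is a polynomial in the input length. With exact real arithmetic, our algorithms also accept $\xi_t=\log\pi_t^{\mathrm E}$.

## III. PROBLEM STATEMENTS

The *rank* of a reward is the rank of $[r_0\ \cdots\ r_{T-1}]$. It is the least $K$ such that $r_t=U\alpha_t$ for a feature matrix $U\in\mathbb R^{mn\times K}$ and weights $\alpha_t\in\mathbb R^K$. Problem (P2) of [1] is
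$$K^*=\min\{\operatorname{rank}(r): r\text{ is feasible}\}.\tag{P}$$

Some ambiguity survives the rank prior. Let $\mathcal N\subseteq\mathbb R^n$ be the largest subspace with $F\mathcal N\subseteq E\mathcal N$. It contains the constants. Call $r$ and $r'$ *equivalent* if $r_t-r'_t\in E\mathcal N$ for all $t$. Such a difference is a shaping term, as one sees by solving for $\nu_t\in\mathcal N$ backward in time. Hence adding elements of $E\mathcal N$ to the features changes neither the policy nor the number of features.

For generic dynamics with $\gamma>0$, the space $\mathcal N$ contains only the constants (Section IV-C). Equivalent rewards then induce the same policy in every environment.

Call an instance *identifiable* if all minimizers of (P) are equivalent. Call a reward *identified* if the instance it induces is identifiable and has that reward as a minimizer.

**Problem 1.** Decide whether an instance is identifiable, and if so find a minimizer.

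**Problem 2.** Determine the horizons at which rewards of rank $K$ can be identified.

**Problem 3.** Determine the complexity of (P) on arbitrary instances.

Throughout, we write
$$X=\mathcal N^\perp,\qquad Z=(E\mathcal N)^\perp=\{y:E^\top y\in X\},\qquad h=\dim X\le n-1.$$

## IV. METHODOLOGY

### A. A Duality Formula

A *circulation* is a polynomial $\lambda=\sum_{j=0}^d\lambda_jz^j\in\mathbb R^{mn}[z]$ with $(E^\top-zF^\top)\lambda=0$. Equivalently,
$$E^\top\lambda_0=0,\qquad E^\top\lambda_{j}=F^\top\lambda_{j-1}\quad(1\le j\le d),\qquad F^\top\lambda_d=0.$$
It is a signed change of state-action occupancies whose effect is confined to a window of $d+1$ steps. If $\lambda$ has degree $d$, its *marginals* are $E^\top\lambda_1,\dots,E^\top\lambda_d$. Its return from time $t$ is
$$\langle\lambda,r\rangle_t=\sum_j\lambda_j^\top r_{t+j}.$$
For a shaping term this sum telescopes to zero, so all feasible rewards give the same return.

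Call $\lambda$ *null* if $\langle\lambda,\xi\rangle_t=0$ for $0\le t<T$. With $\xi(z)=\sum_t\xi_tz^{T-1-t}$, this reads
$$\lambda(z)^\top\xi(z)\equiv0\pmod{z^T}.\tag{2}$$

A family of circulations $\lambda^1,\dots,\lambda^c$ is *free* if its constant terms are linearly independent and all its marginals, taken together, are linearly independent. All coefficients of a free family are then independent, as one sees by applying $E^\top$ to a linear relation. The *total degree* of the family is $\sum_i\deg\lambda^i$.

**Theorem 1.** *Let $c^*$ be the largest size of a free family of null circulations. Then $K^*=p-c^*$.*

We use Kronecker's theorem [13, Ch. XII]. In suitable bases, every real matrix pencil $A-zB$ is a direct sum of blocks of the following kinds, where $d\ge0$.

- A *wide* block has domain basis $y_0,\dots,y_d$ and codomain basis $x_1,\dots,x_d$, with $Ay_0=By_d=0$ and $Ay_j=By_{j-1}=x_j$.
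- A *tall* block has domain basis $y_1,\dots,y_d$ and codomain basis $x_0,\dots,x_d$, with $Ay_j=x_{j-1}$ and $By_j=x_j$.
- A *regular* block is square, and its determinant is a nonzero polynomial.

The proof of Theorem 1 rests on two lemmas.

**Lemma 2.** *For every subspace $Y\subseteq\mathbb R^{mn}$ there is a free family $\lambda^1,\dots,\lambda^c$, called a basis family of $Y$, with the following properties.*

1. *The circulations with coefficients in $Y$ are exactly the sums $\sum_ig_i\lambda^i$ with $g_i\in\mathbb R[z]$. Such a sum has degree $\max_i(\deg g_i+\deg\lambda^i)$.*
2. *We have $c\ge\dim Y-\dim(E^\top Y+F^\top Y)$.*
3. *If $Y=\mathbb R^{mn}$, then $c=p$, the marginals form a basis of $X$, and the coefficients form a basis of $Z$.*

*Proof.* Decompose the pencil $E^\top-zF^\top$ from $Y$ to $E^\top Y+F^\top Y$, and take $\sum_jy_jz^j$ from each wide block. This polynomial generates the polynomial kernel of its block, and the other blocks have none. The family is free, and the degree formula follows from the independence of its leading coefficients. Counting rows and columns gives part 2.

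Now let $Y=\mathbb R^{mn}$. Then $c\ge p$, so the constant terms form a basis of $\ker E^\top$ and $c=p$. Let $X'$ be the span of the marginals and $Z'$ the span of the coefficients. Then $Z'=\{y:E^\top y\in X'\}$ and $F^\top Z'\subseteq X'$. Hence $F(X'^\perp)\subseteq Z'^\perp=E(X'^\perp)$, which gives $X'^\perp\subseteq\mathcal N$.

Conversely, if $E^\top\lambda_{j}\perp\mathcal N$, then $E^\top\lambda_{j+1}=F^\top\lambda_j\perp\mathcal N$, because $F\mathcal N\subseteq E\mathcal N$. By induction $X'\perp\mathcal N$. Thus $X'=X$ and $Z'=Z$. ∎

We fix a basis family $b^1,\dots,b^p$ of $\mathbb R^{mn}$, with degrees $\mu_i$. By Lemma 2, $\sum_i\mu_i=h$, and every circulation has coefficients in $Z$ and marginals in $X$. In particular, **every free family has total degree at most $h$**.

**Lemma 3.** *Consider a free family of $c$ null circulations. Let $y_1,\dots,y_l$ be any vectors such that $E^\top y_1,\dots,E^\top y_l$ complete its marginals to a basis of $\mathbb R^n$. Then some feasible reward is orthogonal to all coefficients of the family and to all $y_k$. Any such reward has rank at most $p-c$.*

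*Proof.* Consider the $n$ vectors $y_k$ and $\lambda^i_j$ with $j\ge1$. Their images under $E^\top$ form a basis. So, given $\nu_{t+1}$, exactly one $\nu_t$ makes $r_t$ in (1) orthogonal to all of them. Choose $\nu$ in this way backward in time. Since $\lambda^i$ is null,
$$0=\langle\lambda^i,r\rangle_t=(\lambda^i_0)^\top r_t\qquad\text{for all }t.$$
Thus $r$ is orthogonal to $n+c$ independent vectors, which forces rank at most $mn-n-c$. ∎

*Proof (of Theorem 1).* Lemma 3 gives $K^*\le p-c^*$. Conversely, let $r$ be a minimizer and let $Y$ be the orthogonal complement of its span. A basis family of $Y$ has at least $mn-K^*-n$ members. They are null because $r\perp Y$. ∎

The proof also shows that every minimizer is orthogonal to the coefficients of some free family of $c^*$ null circulations.

### B. Identifiable Rewards

Let $\mathcal C_d$ be the space of circulations of degree at most $d$, and let $\Lambda_d\subseteq\mathcal C_d$ consist of the null ones. Let $Y_d\subseteq Z$ be the span of all coefficients of all members of $\Lambda_d$. These spaces increase with $d$. Algorithm 1 lengthens the window until the marginals of null circulations span $X$, and then solves one linear system.

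> **Algorithm 1: Null Circulation Search**
>
> **Require:** $E$, $F$, $\xi$
>
> 1. $d\gets0$.
> 2. **while** $d<h$ and $E^\top Y_d\ne X$ **do** $d\gets d+1$.
> 3. Choose $y_1,\dots,y_l$ whose images under $E^\top$ form a basis of a complement of $E^\top Y_d$ in $\mathbb R^n$.
> 4. Solve for a feasible $r$ orthogonal to $Y_d$ and to all $y_k$.
> 5. **if** there is none, **return** AMBIGUOUS.
> 6. **if** $E^\top Y_d=X$, **return** ($r$, UNIQUE); **else return** ($r$, AMBIGUOUS).

**Theorem 2.** *Algorithm 1 runs in deterministic polynomial time. On every instance:*

*(a) any reward it returns is a global minimizer of (P);*

*(b) it returns UNIQUE if and only if the instance is identifiable.*

*Moreover, (c) if the policy is induced by $r_t=U\alpha_t$ with $K$ arbitrary features and generic weights, and $T\ge K(h+1)$, then the algorithm returns a reward.*

Part (c) is the counterpart in our setting of the recovery result of [8]. Parts (a) and (b) say that the absence of a unique answer is the only obstacle to efficient exact recovery. We need two more lemmas.

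**Lemma 4.** *Suppose that some feasible reward is orthogonal to $Y_d$. Let $\lambda^1,\dots,\lambda^c$ be a basis family of $Y_d$, with degrees $d_1\le\dots\le d_c$ and total degree $D$.*

1. *Each $\lambda^i$ lies in $\Lambda_d$, and the coefficients of the family form a basis of $Y_d$. Moreover, $\dim E^\top Y_d=D$ and $\dim\Lambda_d=c(d+1)-D$.*
2. *If a free family of null circulations has degrees $d'_1\le\dots\le d'_{c'}$, then $d'_i\ge d_i$ for $i\le\min(c,c')$, and $d'_i>d$ for $c<i\le c'$.*

*Proof.* By hypothesis, every circulation with coefficients in $Y_d$ is null. By Lemma 2, $\Lambda_d$ therefore has the basis $\{z^j\lambda^i:0\le j\le d-d_i\}$. So $Y_d$ is spanned by the coefficients of those $\lambda^i$ with $d_i\le d$. All coefficients of the family are independent and lie in $Y_d$, so there are no other members. This gives part 1.

If part 2 failed at index $i$, the first $i$ members of the second family would be polynomial combinations of fewer than $i$ of the $\lambda^k$. Their constant terms would then be dependent. ∎

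**Lemma 5.** *If $Y\subseteq Z$ and $E^\top Y=X$, then every shaping term orthogonal to $Y$ takes its values in $E\mathcal N$.*

*Proof.* Suppose $\nu_{t+1}\in\mathcal N$, as holds for $t=T-1$. Then $F\nu_{t+1}\in E\mathcal N$ is orthogonal to $Y$, and hence so is $E\nu_t$. This means $\nu_t\perp X$, that is, $\nu_t\in\mathcal N$. Backward induction finishes the proof. ∎

*Proof (of Theorem 2).* The spaces $\mathcal C_d$ and $\Lambda_d$ are kernels of explicit matrices of polynomial size, and $X$ is spanned by the marginals of $\mathcal C_n$. So every step is linear algebra of polynomial size. By Lemmas 3 and 4, Line 4 succeeds if and only if some feasible reward is orthogonal to $Y_d$.

*(a)* Suppose that Line 4 succeeds, and use the notation of Lemma 4. The output has rank at most $p-c$ by Lemma 3. The stopping rule gives $D=h$ or $d=h$. A free family of more than $c$ null circulations would have total degree at least $D+d+1>h$, which is impossible. Hence $c^*=c$, and the output is a minimizer by Theorem 1.

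*(b), only if.* Suppose that the output is UNIQUE, so $D=h$. Any minimizer is orthogonal to the coefficients of a free family of $c$ null circulations. Its degrees satisfy $d'_i\ge d_i$ and $\sum_id'_i\le h$, so $d'_i=d_i\le d$. Its $c+h$ independent coefficients therefore lie in $Y_d$ and span it. Thus every minimizer is orthogonal to $Y_d$. By Lemma 5, all minimizers are equivalent.

*(b), if.* Suppose that the instance is identifiable. Then
$$Y_*=\{y\in Z: y^\top r_t=0\text{ for all }t\}$$
is the same for all minimizers $r$. Call a free family of $c^*$ null circulations *maximum*. Applied to a maximum family, Lemma 3 produces a minimizer. So the coefficients of every maximum family lie in $Y_*$.

We first show that some maximum family has total degree $h$. If $K^*=0$, every circulation is null and we take $b^1,\dots,b^p$. Otherwise take any maximum family, and suppose that some $x\in X$ lies outside the span of its marginals. Every $y$ with $E^\top y=x$ lies in $Z$ and can serve as $y_1$ in Lemma 3, so it lies in $Y_*$. Taking differences gives $\ker E^\top\subseteq Y_*$. The minimizer from Lemma 3 is then orthogonal to $\ker E^\top$ and to vectors whose images under $E^\top$ span $\mathbb R^n$. It is therefore zero, contradicting $K^*>0$.

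Fix a maximum family of total degree $h$. Let $\bar d\le h$ be its largest degree, attained by a member $\lambda$. For any $\eta\in\Lambda_{\bar d}$ and small $\varepsilon\ne0$, replacing $\lambda$ by $\lambda+\varepsilon\eta$ preserves both the degree and freeness. The result is another maximum family, so the coefficients of $\eta$ lie in $Y_*$. Hence
$$Y_{\bar d}\subseteq Y_*,\qquad E^\top Y_{\bar d}=X.$$
If the family is empty, then $h=0$ and $\Lambda_0=0$, so these relations hold with $\bar d=0$.

The loop therefore stops at some $d\le\bar d$ with $E^\top Y_d=X$. Every minimizer is orthogonal to $Y_d$, so Line 4 succeeds and the output is UNIQUE.

*(c)* Call the weights *exciting of order $k$* if no nonzero $g\in\mathbb R^K[z]$ of degree below $k$ satisfies $\sum_jg_j^\top\alpha_{t+j}=0$ for all $0\le t<T$. This is a full-rank condition. When $T\ge Kk$ it holds for the weights defined by
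$$\sum_t\alpha_tz^{T-1-t}=\sum_{i=1}^Kz^{(i-1)k}e_i,$$
so it holds generically. Taking $g=U^\top\lambda$ for $\lambda\in\Lambda_d$ shows that
$$\text{excitation of order }d+1\quad\Longrightarrow\quad Y_d\subseteq\ker U^\top.\tag{3}$$
With $d=h$, the true reward is orthogonal to $Y_h$, so Line 4 succeeds. ∎

### C. The Exact Horizon

If $h=0$, all feasible rewards are equivalent, so we assume $h\ge1$. Let $\mu=\max_i\mu_i$, which is a controllability index of the model. For $1\le K<p$, define
$$d(K)=\max\left\{\mu,\left\lceil\frac{h}{p-K}\right\rceil\right\},\qquad T(K)=K\,(d(K)+1).$$

**Theorem 3.** *Fix any model with $h\ge1$, and let $K\ge1$.*

*(a) If $K\ge p$, or if $K<p$ and $T<T(K)$, then no reward of rank $K$ is identified.*

*(b) If $K<p$ and $T\ge T(K)$, then for generic features and weights the reward $r_t=U\alpha_t$ has rank $K$ and is identified. Algorithm 1 recovers it up to equivalence.*

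As an illustration, suppose that the constants are the only $v$ with $Fv\in\operatorname{im}E$. This holds for generic kernels when $\gamma>0$, because the difference of two generic stochastic matrices has rank $n-1$. Then $\mathcal N$ consists of the constants. The space $F^\top\ker E^\top$ has dimension $n-1=h$ and is spanned by the first marginals of the $b^i$, so $\mu=1$. Hence, for $K\le(m-2)n+1$, **the horizon needed to identify $K$ unknown features from one policy is exactly $2K$**.

The next lemma supplies the features for part (b). Its construction adapts McNaughton's wrap-around rule [14].

**Lemma 6.** *Let $d=d(K)$. For generic $U$, the map $\lambda\mapsto U^\top\lambda$ sends $\mathcal C_{d-1}$ onto the polynomials in $\mathbb R^K[z]$ of degree below $d$.*

*Proof.* Surjectivity is a full-rank condition, so one example suffices. Put $w_i=d-\mu_i\in[0,d]$. The space $\mathcal C_{d-1}$ has the basis $\{z^jb^i:0\le j<w_i\}$, and $\sum_iw_i=pd-h\ge Kd$. The coefficients of the $b^i$ are independent, so we may prescribe $u_i=U^\top b^i$ freely, subject to $\deg u_i\le\mu_i$.

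Arrange the target monomials in $K$ rows, with row $k$ equal to $e_k,ze_k,\dots,z^{d-1}e_k$. Read the rows in order and cut the list into consecutive segments of lengths $w_1,w_2,\dots$. The last segment needed may overrun row $K$, and we put $e_{K+1}=0$. Set $u_i=0$ for empty or unneeded segments. There are two other cases.

- Segment $i$ fits in row $k$ and starts at $z^ae_k$. Then $a\le\mu_i$, and we set $u_i=z^ae_k$. The images $z^ju_i$ are the monomials of the segment.
- Segment $i$ covers the last $a$ monomials of row $k$ and overruns that row. We set $u_i=z^{\mu_i}e_k+e_{k+1}$. Assign $z^ju_i$ to $z^je_{k+1}$ if $j<w_i-a$, and to $z^{\mu_i+j}e_k$ otherwise.

Each of the $Kd$ monomials now has its own image, which is either that monomial or its sum with one other monomial. Draw an edge for each such sum. Edges join adjacent rows. Those between two given rows are pairwise disjoint, since they come from one segment. So the graph has no cycles or parallel edges. In the determinant of the $Kd$ images, only the diagonal term survives, and it equals 1. ∎

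*Proof (of Theorem 3).* *(a)* Suppose that a reward of rank $K$ is identified, and let $d$ be the stopping value of Algorithm 1. By the proof of Theorem 2, the family in Lemma 4 has $p-K$ members, degrees at most $d$, and total degree $h\ge1$. Hence $K<p$ and $(p-K)d\ge h$.

The marginals of $\mathcal C_d$ span a space of dimension $\sum_{\mu_i\le d}\mu_i$. This dimension must be $h$, so $d\ge\mu$. Thus $d\ge d(K)$, and
$$\dim\mathcal C_d=p(d+1)-h,\qquad\dim\Lambda_d=(p-K)(d+1)-h.\tag{4}$$
Since $\Lambda_d$ is cut out of $\mathcal C_d$ by $T$ linear equations, $T\ge K(d+1)\ge T(K)$.

*(b)* Let $d=d(K)$, and note that $1\le d\le h$. Take $U$ as in Lemma 6, and take weights exciting of order $d+1$. Let a basis family of $Y=Z\cap\ker U^\top$ have degrees $d_1,\dots,d_c$. Since $\dim Y\ge p+h-K$ and $E^\top Y+F^\top Y\subseteq X$, Lemma 2 gives $c\ge p-K$. Counting the kernel of the map in Lemma 6 in two ways gives
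$$(p-K)d-h=\sum_{i=1}^c(d-d_i)_+\ \ge\ cd-\sum_id_i\ \ge\ (p-K)d-h.$$
Equality forces $c=p-K$, $\sum_id_i=h$, and $d_i\le d$ for all $i$.

The family is null because $r\perp Y$, so $E^\top Y_d=X$. By (3), $Y_d\subseteq Y$. Algorithm 1 therefore stops at some $d'\le d$ and returns UNIQUE. By Lemma 4 and the proof of Theorem 2(a), $K^*=p+h-\dim Y_{d'}$. The space $Y_{d'}$ lies in the span of the $p-K+h$ coefficients of our family, so $K^*\ge K$. Hence $r$ is a minimizer of rank $K$. ∎

### D. Arbitrary Instances

The exponential time hypothesis (ETH) states that 3-SAT cannot be solved in time subexponential in the number of variables [17]. Its randomized version also excludes bounded-error algorithms.

**Theorem 4.**

*(a) A randomized algorithm finds a minimizer of (P), with probability at least $1/2$, in time $2^{O(\sqrt n)}\cdot\mathrm{poly}$.*

*(b) If $K^*\le K$, a randomized algorithm finds a feasible reward of rank at most $K$, with probability at least $1/2$, in time $T^K\cdot\mathrm{poly}$.*

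*(c) Deciding whether $K^*\le K$, with $K$ part of the input, is NP-complete. Under ETH it cannot be done in time $2^{o(\sqrt n)}\cdot\mathrm{poly}$, and randomized ETH gives the same bound for randomized algorithms. This holds for deterministic transitions, entries of $\xi$ in $\{0,\pm1\}$, and any fixed rational $\gamma\in(0,1]$.*

Part (b) gives polynomial time for every fixed number of features. In contrast, finding a rank-one matrix in a general affine space already encodes arbitrary systems of quadratic equations. The lower bound comes from the following reduction.

**Lemma 7.** *Independent Set on graphs with $k$ vertices and maximum degree 3 reduces in polynomial time to deciding $K^*\le K$, on instances as in Theorem 4(c) with $n=O(k^2)$.*

*Proof.* **Triples.** Replace each vertex by its set of incident edges, padded with private elements to size three. Independent sets become families of disjoint triples. Take two disjoint copies of this system, and double the (positive) target size to obtain an even number $c\le 2k$. Label the $q=2k$ triples $S_1,\dots,S_q$ so that $S_i$ and $S_{q+1-i}$ are copies of each other.

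If $c$ disjoint triples exist, one copy contains $c/2$ of them. Mirroring these gives $c$ disjoint triples whose labels sum to $W=c(q+1)/2$.

**The model.** Let $\Omega=\bigcup_iS_i$, and take new disjoint sets $A$ and $B$ with
$$|A|=3(cq-W),\qquad|B|=4W-|\Omega|.$$
Both sizes are nonnegative, since $q+1\le W\le cq$ and $|\Omega|\le3q$. The states are a hub $o$ and the $3cq+W$ *resources* in $\Omega\cup A\cup B$. Thus $n=O(k^2)$.

A *cell* is a pair $(i,j)$ with $i\ge1$ and $1\le j\le3q+i$. It will stand for the $j$-th marginal of a circulation of degree $3q+i$. Cells have three kinds.

| Kind | Condition | Permitted resources |
|---|---|---|
| low | $j\le3(q-i)$ | $A$ |
| middle | $3(q-i)<j\le3(q-i)+3$ | $S_i$ |
| high | $j>3(q-i)+3$ | $\Omega\cup B$ |

All cells with $i>q$ are high. A *ticket* is a triple $\tau=(\rho,i,j)$, where $i\le q$ and the resource $\rho$ is permitted at the cell $(i,j)$. There is a default action $a_0$, and there are three actions $\tau,\tau^-,\tau^+$ for each ticket. From every state, action $\tau$ leads to $\rho$. The actions $a_0$ and $\tau^\pm$ lead to $o$.

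**The policy.** Consider the following equations on a circulation $\lambda$, for all resources $\rho$ and all tickets $\tau=(\rho,i,j)$. Here $f_\tau$ denotes the polynomial $\lambda(o,\tau^-)$.
$$\lambda(\rho,a)=0\ \ (a\ne a_0),\qquad\lambda(o,\tau)=z^{j-1}f_\tau,\qquad\lambda(o,\tau^+)=z^{3q+i}f_\tau.\tag{5}$$
Write them as $G_l(z)^\top\lambda(z)=0$ for $l=1,\dots,M$. Each $G_l$ has degree at most $4q$ and coefficient entries in $\{0,\pm1\}$. Set
$$L=n+4q,\qquad T=ML,\qquad\xi(z)=\sum_{l=1}^Mz^{(l-1)L}G_l(z).$$
If $\deg\lambda<n$, the $M$ summands of $\lambda^\top\xi$ occupy disjoint ranges of powers below $T$. By (2), such a circulation is null exactly when it satisfies (5). This covers every member of a free family. For a circulation satisfying (5),
$$(E^\top\lambda)(\rho)=z(F^\top\lambda)(\rho)=\gamma\sum_{\tau=(\rho,i,j)}z^jf_\tau.\tag{6}$$

The instance has polynomial size. Put $K=p-c$. By Theorem 1, it remains to show that $c$ disjoint triples exist if and only if a free family of $c$ null circulations exists.

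**From triples to circulations.** Take disjoint triples whose labels $i_1,\dots,i_c$ sum to $W$. These labels have $3cq+W$ cells in total, of which exactly $|A|$ are low. Assign $A$ to the low cells, the chosen triples to their middle cells, and the remaining resources to the high cells. This is a bijection that gives every cell a permitted resource.

For each label $i_u$, set $f_\tau=1$ on the tickets assigned to its cells and $f_\tau=0$ on all others. Define $\lambda$ on the non-default actions by (5). Choose its entries at $a_0$ so that
$$E^\top\lambda=\gamma\sum_{\tau=(\rho,i,j)}z^jf_\tau\,(e_\rho-e_o).$$
The entries of $\lambda$ sum to zero. So $E^\top\lambda$ and $zF^\top\lambda$ both have entry sum zero, and they agree on the resources. Hence $\lambda$ is a circulation. It has degree $3q+i_u<n$ and is null.

The marginals of these $c$ circulations are the vectors $\gamma(e_\rho-e_o)$ for distinct $\rho$, so they are independent. The constant terms are independent because $F^\top$ maps them to the first marginals. The family is therefore free.

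**From circulations to triples.** Take a free family of $c$ null circulations. Each member has some $f_\tau\ne0$. Otherwise its lowest nonzero coefficient would be supported on the action $a_0$ and lie in $\ker E^\top$, which is impossible. By (5), the degrees thus have the form $3q+i_1,\dots,3q+i_c$ with $i_u\ge1$.

Consider a member of degree $3q+i'$. By (5), $\deg f_\tau\le i'-i$ for each ticket $\tau=(\rho,i,j)$. If its $j'$-th marginal is nonzero at $\rho$, then (6) gives a ticket $(\rho,i,j)$ with
$$j\le j'\le j+i'-i.$$
Suppose $\rho\notin A$, so that $j>3(q-i)$. Either $(i,j)=(i',j')$, or else $i<i'$ and $j'>3(q-i')+3$. Consequently, among the resources, a marginal at a low cell is supported in $A$, and a marginal at a middle cell is supported in $A\cup S_{i'}$.

The marginals are independent and have entry sum zero, so they stay independent when the hub coordinate is deleted. A nonzero term in a nonzero maximal minor then matches each marginal to a distinct resource in its support. Counting all marginals gives $\sum_ui_u\le W$. Counting those at low cells gives
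$$3\sum_u(q-i_u)_+\ \le\ |A|=3(cq-W)\ \le\ 3\sum_u(q-i_u).$$
Equality holds throughout. So every $i_u\le q$, and the low cells use all of $A$. The three middle cells of member $u$ are therefore matched onto $S_{i_u}$. These $c$ triples are pairwise disjoint. ∎

*Proof (of Theorem 4).* *(a)* Call a multiset of positive integers $d_1,\dots,d_k$ *admissible* if there are $\lambda^i\in\Lambda_{d_i}$ such that the vectors $E^\top\lambda^i_j$, $1\le j\le d_i$, are jointly independent. Together with a basis of $\Lambda_0$, such $\lambda^i$ form a free family. Indeed, $F^\top$ kills $\Lambda_0$ and maps the other constant terms to independent marginals. Conversely, the positive degrees of a free family of null circulations are admissible, and the family has at most $\dim\Lambda_0$ members of degree zero. Hence
$$c^*=\dim\Lambda_0+\max\{k:\text{some }d_1,\dots,d_k\text{ is admissible}\}.$$

An admissible multiset is a partition of an integer at most $h$. By the classical bound on the partition function, there are $2^{O(\sqrt h)}$ such partitions. For each, choose the coordinates of the $\lambda^i$, in fixed rational bases of the $\Lambda_{d_i}$, independently and uniformly from $\{1,\dots,2n\}$. Then test independence.

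For an admissible partition, some maximal minor is a nonzero polynomial of degree at most $n$ in these coordinates. By the Schwartz–Zippel lemma [15], the test succeeds with probability at least $1/2$. Apply Lemma 3 to the largest family found.

*(b)* For each $T'\le T$, linear algebra finds a feasible reward vanishing from time $T'$ on, if one exists. Take it as $\xi$. Since $E$ is injective, the feasible rewards vanishing from $T'$ on are exactly those of the instance with horizon $T'$, padded with zeros. By trying all $T'$, we may assume that a feasible reward of rank $k\le K$ has $r_{T-1}\ne0$.

Let $R,\Xi,V$ have columns $r_t,\xi_t,\nu_t$. Define $J$ on $\mathbb R^T$ by $Je_t=e_{t+1}$ and $Je_{T-1}=0$. Then (1) reads
$$R=\Xi+EV-FVJ.$$
The pencil $I-zJ$ from $\ker R$ to $\mathbb R^T$ is injective at every complex $z$. So it has no wide blocks, and its regular blocks have constant determinant. Also $J$ is injective on $\ker R$, because $r_{T-1}\ne0$. The determinant of a regular block therefore has degree equal to its size, so there are no regular blocks.

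The pencil thus consists of $k$ tall blocks. Hence $\mathbb R^T$ has a basis $\{J^jw_i:1\le i\le k,\ 0\le j\le d_i\}$ whose members with $j<d_i$ lie in $\ker R$. With $v_{i,j}=VJ^jw_i$, we obtain
$$\Xi J^jw_i+Ev_{i,j}-Fv_{i,j+1}=0\qquad(0\le j<d_i).\tag{7}$$
This system is linear in the unknowns $w_i$ and $v_{i,j}$.

Conversely, take any solution of (7) for which the $J^jw_i$ form a basis. Defining $V$ by $VJ^jw_i=v_{i,j}$ gives a feasible $R$ that kills $T-k$ independent vectors. So we enumerate $k\le K$ and the at most $T^{k-1}$ tuples with $\sum_i(d_i+1)=T$. For each, we sample a solution of (7) with coordinates in $\{1,\dots,2T\}$, in a rational basis of the solution space. For the correct tuple, $\det[J^jw_i]$ is a nonzero polynomial of degree at most $T$, and the sample succeeds with probability at least $1/2$.

*(c)* A partition and successful coordinates from part (a) form a short certificate, so the problem is in NP. Independent Set on graphs of maximum degree 3 is NP-complete [16]. Under ETH it has no algorithm with running time $2^{o(k)}$ on $k$ vertices [17], [18], and the same reductions give the randomized statement. Lemma 7 completes the proof. ∎

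## V. GIVEN DEMONSTRATIONS

In practice the policy is estimated from $N$ independent trajectories. Let $\xi_t=\log\pi_t^{\mathrm E}$, and let $\hat\xi_t$ be the logarithm of the empirical conditional action frequencies at time $t$. Assume that every state-action pair occurs at every time with probability at least $\kappa>0$.

Consider an identifiable instance with $h\ge1$ and $K^*=K\ge1$. Let $d$ be the stopping value of Algorithm 1, which generically equals $d(K)$. Let $r$ be the unique minimizer with values in $Z$, obtained by applying $\Pi_Z$ to any minimizer. Let $\mathcal V$ be the space of $Z$-valued shaping terms. Define $H(\xi):\mathcal C_d\to\mathbb R^T$ by $H(\xi)\lambda=(\langle\lambda,\xi\rangle_t)_t$, where $\mathcal C_d$ carries the Euclidean norm of the coefficients.

Given $K$ and $d$, we estimate $r$ in three steps.

1. Take the $(p-K)(d+1)-h$ lowest right singular vectors $\lambda$ of $H(\hat\xi)$, and form $\hat G=\sum_\lambda\sum_j\lambda_j\lambda_j^\top$.
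2. Let $\hat Y$ be the span of the top $p-K+h$ eigenvectors of $\hat G$.
3. Let $\hat r$ minimize $\|\Pi_{\hat Y}r'\|$ over $r'\in\Pi_Z\hat\xi+\mathcal V$.

Let $G$ be the matrix of Step 1 for exact data. By (4), its range is $Y_d$. Let $\sigma_1$ and $\sigma_2$ be the smallest positive singular values of $H(\xi)$ and $G$. Let $\sigma_3$ be the minimum of $\|\Pi_{Y_d}v\|$ over unit $v\in\mathcal V$. Lemma 5 gives $\sigma_3>0$.

**Theorem 5.** *For $\delta\in(0,1)$, put*
$$\theta=\sqrt{\frac{3\log(2mnT/\delta)}{\kappa N}},\qquad\epsilon=3\theta\sqrt{mnT},\qquad\beta=\frac{4(d+1)^{3/2}\epsilon}{\sigma_1\sigma_2}.$$
*If $\theta\le1/2$ and $\beta\le\sigma_3/2$, then with probability at least $1-\delta$,*
$$\|\hat r-r\|\le\frac{3\epsilon+2\beta\|r\|}{\sigma_3}.$$

*Proof.* By the multiplicative Chernoff bound, with probability at least $1-\delta$ all $mnT$ counts are within a factor $1\pm\theta$ of their means. Each entry of $\hat\xi-\xi$ is then at most $\log\frac{1+\theta}{1-\theta}\le3\theta$ in absolute value. So $\|\hat\xi-\xi\|\le\epsilon$ and $\|H(\hat\xi)-H(\xi)\|\le\sqrt{d+1}\,\epsilon$.

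We use a standard perturbation bound. Let a matrix $M$ have rank $k$, smallest positive singular value $\sigma$, and row space projector $\Pi$. Let $\hat\Pi$ project onto the top $k$ right singular vectors of $M+\Delta$. Then
$$\sigma\|\Pi-\hat\Pi\|=\sigma\|\Pi(I-\hat\Pi)\|\le\|M(I-\hat\Pi)\|\le2\|\Delta\|.$$
Apply this to $H(\xi)$. The matrix $G$ is the sum of the $d+1$ diagonal blocks of the projector onto $\Lambda_d$, so $\|\hat G-G\|\le2(d+1)^{3/2}\epsilon/\sigma_1$. Applying the bound to $G$ then gives $\|\Pi_{\hat Y}-\Pi_{Y_d}\|\le\beta$.

The reward $\tilde r=r+\Pi_Z(\hat\xi-\xi)$ is a candidate in Step 3. Since $r\perp Y_d$, orthogonality of the least-squares residual gives
$$(\sigma_3-\beta)\|\hat r-\tilde r\|\le\|\Pi_{\hat Y}(\hat r-\tilde r)\|\le\|\Pi_{\hat Y}\tilde r\|\le\beta\|r\|+\epsilon.$$
The claim follows from $\|\tilde r-r\|\le\epsilon$ and $\sigma_3\le1$. ∎

The error thus decays as $N^{-1/2}$. The constants depend on the instance, and we do not claim that they are optimal.

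## VI. EXAMPLES

Two worked examples address the following questions.

- Q1. Does the nuclear norm recover the reward on identifiable instances?
- Q2. Does the rank prior identify state-only features?

### A. Example 1: Failure of the Nuclear Norm

Let both the states and the actions be $\{-1,1\}$, let action $a$ lead to state $a$, and take $\gamma=1$ and $T=2$. Here $\mathcal N$ consists of the constants. Let the true reward be $3s+sa$ at both times. Up to equivalence, the feasible rewards are
$$r_0=(3+v_0)s-v_1a+sa,\qquad r_1=(3+v_1)s+sa,\qquad v_0,v_1\in\mathbb R.$$
These representatives are the projections onto $Z$, and projecting increases neither the rank nor the nuclear norm. They have rank one only when $v_0=v_1=0$. So the true reward is identified, and Algorithm 1 recovers it.

The functions $s$, $a$ and $sa$ are orthogonal, each with norm 2. The true reward has nuclear norm $2\sqrt{20}$, while $v_0=v_1=-3$ gives $2\sqrt{17}$. Hence every nuclear norm minimizer has rank two and is inequivalent to the true reward.

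### B. Example 2: State-Only Features

Suppose that a state-only reward $r_t=E\phi_t$ is identified. By the proof of Theorem 2, $r\perp Y_d$ and $E^\top Y_d=X$, so every $\phi_t$ lies in $\mathcal N$. The reward is then equivalent to zero and, being a minimizer, equals zero. So the rank prior alone never identifies a nonzero state-only reward. An explicit competitor is $r'_t=F\phi_{t+1}$, which is feasible and has no larger rank.

This applies to the second gridworld experiment of [1], whose two features are indicators of states. Singling them out requires information beyond rank. That experiment has $n=25$, $K=2$ and $T=50\ge K(h+1)$, so Theorem 2 still provides an exact rank minimizer for generic weights.

## VII. CONCLUSION

We have settled the identifiability and the complexity of minimum-rank reward identification from an exact max entropy policy. A duality with null circulations gives a polynomial-time algorithm that recognizes and solves every identifiable instance, and it yields the exact horizon at which generic unknown features become identifiable. The general problem is NP-complete, and its randomized complexity is $2^{\Theta(\sqrt n)}$ up to polynomial factors under randomized ETH. All of that hardness comes from instances in which the prior does not determine the reward. The optimal number of demonstrations remains open.
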